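\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\toc}{\stackrel{\mathcal{D}|L}{\longrightarrow}}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Sharp sampling conditions for the spectral analysis of a continuous-time Gaussian process observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many signals are recorded at instants which the observer does not choose. We consider a Gaussian process, stationary or with stationary increments, whose spectral density is $O(|\xi|^{-2H-1})$, observed on $[0,T_n]$ at random times with a mesh of order $\delta_n$. Bardet and Bertrand proved a central limit theorem with rate $\sqrt{T_n}$ for an estimator of its wavelet variance. They require more than two moments for the durations, and $\E(T_n)\delta_n^{e}\to0$ with an exponent $e\le 1+(H\wedge1)$ which depends on the number of moments. We construct an estimator with the same limit law as soon as the durations are uniformly integrable and $T_n\delta_n^{4H+2}\to0$. When the durations are bounded below, no estimator satisfies a central limit theorem under a weaker condition. The exact condition is also obtained for the pointwise estimation of the spectral density, and for the wavelet variance under a family of renewal schemes with arbitrarily short durations.
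\end{abstract}

\section{Introduction}
Physiological, financial and oceanographic records often consist of the values of a continuous-time signal at irregular instants, and the information is sought in the distribution of its energy over frequencies. The heart rate is a typical example. It is known only at the heartbeats, two of which cannot be arbitrarily close, and parts of a long recording may be lost. From such data one wants the energy in some frequency bands, the slope of the log-spectrum, or the spectral density $f$ itself, together with confidence intervals.

Bardet and Bertrand (2010), quoted below as [BB], addressed this problem for Gaussian processes with stationary increments. Their main result is a central limit theorem (CLT) for the sample variance of empirical wavelet coefficients. It needs a dense sampling, all the more so when the durations between observations have few moments, and it excludes durations with infinite variance. In terms of the number $n$ of observations, its rate is always slower than $n^{-1/3}$.

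The present paper determines how dense the sampling has to be. With a new estimator, the moment condition reduces to uniform integrability, and the exponent of the mesh is more than doubled. The rate $n^{-1/3}$ is then available for every $H>0$, and rates close to $n^{-1/2}$ for smooth processes. We also prove a necessary condition, valid for all estimators. It matches our sufficient conditions for durations bounded below, and for a family of renewal schemes which contains Poisson sampling.

Section~\ref{problem} presents the model and earlier work. Section~\ref{main} states the results, and Section~\ref{examples} applies them to usual sampling schemes. The proofs are in the Appendix.

\section{Description of the problem}\label{problem}
Let $\mathcal H$ be the real Hilbert space of functions $\varphi\in L^2(\R,\mathbb C)$ with $\varphi(-\xi)=\overline{\varphi(\xi)}$, and let $W(\varphi)=\int\varphi\,dW$ be an isonormal Gaussian process on $\mathcal H$. The signal is
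\[
X(t)=\int_\R(e^{it\xi}-1)f^{1/2}(\xi)\,dW(\xi)\qquad\text{or}\qquad X(t)=\int_\R e^{it\xi}f^{1/2}(\xi)\,dW(\xi),
\]
where $f$ is even and non-negative, and is integrable in the second case. Let $H>0$.

\medskip\noindent{\bf Assumption F($H$).} {\em The function $(1\wedge\xi^2)f(\xi)$ is integrable and $(1\wedge\xi^4)f(\xi)$ is bounded. For some $\omega\ge1$ and $C_0>0$, $f$ is locally Lipschitz on $[\omega,\infty)$ and
\[
f(\xi)+\xi|f'(\xi)|\le C_0\,\xi^{-2H-1}\qquad\text{for almost all }\xi\ge\omega .
\]}%
This is implied by the assumption of the same name in [BB]. There $f$ is piecewise differentiable with $\int(1\wedge|\xi|^3)|f'|<\infty$, so that $|\xi|^3f(\xi)$ is bounded near $0$. Fractional Brownian motion (fBm), multiscale fBm and the Ornstein--Uhlenbeck process are covered. The variogram $v(u)=\E(X(t+u)-X(t))^2=2\int(1-\cos u\xi)f(\xi)\,d\xi$ is at most $C(1+u^2)$, and is $O(|u|^{2H'})$ near $0$ whenever $H'\le H$ and $H'<1$. We take a continuous version of $X$.

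The data are the times $0=t_0<\dots<t_n=T_n$ and the values $X(t_0),\dots,X(t_n)$. As in [BB],
\[
\Delta_i:=t_{i+1}-t_i=\delta_nL_i,\qquad \delta_n\to0,\qquad n\delta_n\to\infty,
\]
where $(\delta_n)$ is deterministic and $L=(L_i)_{i\ge0}$ is a sequence of positive random variables, independent of $X$.

\medskip\noindent{\bf Assumption U.} {\em The family $(L_i)$ is uniformly integrable, and $n/(L_0+\dots+L_{n-1})$ is bounded in probability.}

\medskip
Under U, both $T_n/(n\delta_n)$ and its inverse are bounded in probability. We write $S_n\toc\mathcal N(0,\sigma^2)$ if $\E(e^{iyS_n}\,|\,L)\to e^{-\sigma^2y^2/2}$ in probability for every $y$. This implies convergence in distribution.

\subsection*{Comments on the observation times}
\begin{enumerate}
\item Assumption S($s$) of [BB] states that $\inf_i\E L_i>0$ and $\sup_i\E L_i^s<\infty$. For any $s>1$ it implies uniform integrability.
\item For uniformly integrable $L_i$, the second part of U holds if they are bounded below, whatever their dependence, or if they are stationary (by the ergodic theorem). It also holds if they are independent with $\inf_i\E L_i>0$. In this last case $T_n/\E T_n\to1$ in probability, so the normalizations $\sqrt{T_n}$ and $\sqrt{\E T_n}$ are equivalent.
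\item The second part of U is not among the hypotheses of [BB], but the proof of their Lemma~6 uses independent $L_i$. Some such condition is needed. If $L_i=1$ for all $i$ with probability $1/2$, and $L_i=2^{-i}$ otherwise, then S($s$) holds for all $s$ while $T_n\to0$ with probability $1/2$.
\end{enumerate}

\subsection*{Spectral estimation from discrete data, state of the art}
Most results concern stationary processes. When the times form a stationary point process with known rate $\beta$ and covariance density $c$, aliasing can be removed by weighting the pairs of observations; see Brillinger (1972), Masry (1978), and Lii and Masry (1994). This requires $\beta^2+c>0$ and the integrability of $c/(\beta^2+c)$, hence many very short durations.

On a regular grid with step $\delta_n\to0$, Srivastava and Sengupta (2010) showed that the smoothed periodogram has an aliasing bias of order $\delta_n^{2H+1}$. For general irregular times, Kartsioukas, Stoev and Hsing (2023) proved a CLT for a lag-window estimator. Their bound on the discretization bias is $(\max_i\Delta_i)^\gamma$ with $\gamma\le1$. Geoga and Beckman (2025) reduce aliasing with high-order quadrature weights, and analyse the remaining bias for independent sampling locations. In the negative direction, Srivastava and Sengupta (2011) proved that no stationary scheme with a fixed minimal spacing is alias-free. We know of no result giving the order $\delta_n^{2H+1}$ of the regular grid for general irregular times, nor of a necessary condition for the CLT in this model.

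\subsection*{The wavelet approach}
Write $\widehat\psi(\xi)=\int e^{-it\xi}\psi(t)\,dt$ and $\psi_a(t)=a^{-1/2}\psi(t/a)$ for $a>0$.

\medskip\noindent{\bf Assumption W.} {\em The function $\psi:\R\to\mathbb C$ is non-zero, $(1+|t|)^3\psi(t)$ is bounded, $\int t^2|\psi|<\infty$, and $\int\psi=\int t\psi=0$.}

\medskip
This is Assumption W$(1,3,1)$ of [BB] without differentiability and frequency localization. The wavelet coefficient $d_X(a,b)=\int\psi_a(t-b)X(t)\,dt$ satisfies $\E|d_X(a,b)|^2=\I(g_a)$, where
\[
\I(g):=\int_\R g(\xi)f(\xi)\,d\xi,\qquad g_a(\xi):=\frac a2\big(|\widehat\psi(a\xi)|^2+|\widehat\psi(-a\xi)|^2\big).
\]
The estimator $J_n(a)$ of [BB] is an average of squared wavelet coefficients of the step function built on the data. Their Theorem~1 gives the limit law $\mathcal N\big(0,4\pi a^2\int|\widehat\psi(a\xi)|^4f^2(\xi)\,d\xi\big)$ for $\sqrt{\E T_n}\,(J_n(a)-\I(g_a))$, under S($s$) with
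\begin{equation}\label{old}
s>2+\frac{[1-3H]_+}{2H},\qquad \E(T_n)\,\delta_n^{\,e}\to0,\qquad e=(s-1)\Big(\frac{2H\wedge1}{1+(2H\wedge1)}\wedge\frac{1+(H\wedge1)}{s+(H\wedge1)}\Big).
\end{equation}
Note that $e\le1+(H\wedge1)$. For real $\psi$, the variance equals $4\pi\int g_a^2f^2$.

Our estimator does not fill in long gaps. It writes $\I(g)$ as a mixture of covariances of second differences, and estimates each covariance only where the path can be accurately interpolated. Normalizing lag by lag by the amount of available data is an idea of Parzen (1963). Mondal and Percival (2010) applied it to wavelet variances on a grid with missing values. Removing long memory by higher-order differences is also classical; see Istas and Lang (1997). The new points are the use of these devices on a data-driven subset of the line, with a resolution depending on the lag, and bounds valid for every configuration of times.

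\section{Main results}\label{main}
We first describe the weights $g$ that can be handled. We then state the CLT for $\I(g)$, its pointwise version, the converse, and the result for renewal schemes.

\subsection{Admissible weights}
The second differences $Y_x(z):=X(z)-2X(z+x)+X(z+2x)$ are stationary in $z$. Set
\[
m(\xi):=\int_0^1|1-e^{ix\xi}|^4dx=6-\frac{8\sin\xi-\sin2\xi}{\xi},\qquad
c(u):=\int_0^1\E\,Y_x(z+u)Y_x(z)\,dx=\int_\R e^{iu\xi}m(\xi)f(\xi)\,d\xi .
\]
Since $m(\xi)\asymp1\wedge\xi^4$, the function $mf$ is bounded and integrable, and $c\in L^2$. A real even function $g$ is called {\em admissible} if $q:=g/m$ belongs to $L^1\cap L^\infty$ and $\|q(\cdot+s)-q\|_2^2\le C|s|$ for all $s$. Parseval's identity then gives
\begin{equation}\label{parseval}
\I(g)=\int_\R k(u)c(u)\,du,\qquad\text{where}\quad k(u):=\frac1{2\pi}\int_\R e^{iu\xi}q(\xi)\,d\xi .
\end{equation}

\begin{Prop}\label{adm}
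Under Assumption W, $g_a$ is admissible for every $a>0$. So is the indicator of a band $\{\omega_1\le|\xi|\le\omega_2\}$ with $0<\omega_1<\omega_2<\infty$. For every admissible $g$, one has $k\in L^2\cap L^\infty$ and $\int_{|u|>U}k^2\le C/U$ for all $U>0$.
\end{Prop}

\subsection{An estimator of the wavelet variance and of band energies}
Fix an integer $p\ge2$, put $N=2p+1$, and write $T=T_n$.

\smallskip\noindent{\em Resolution.} The fraction of time spent in gaps longer than $\eta$ is $\Pi(\eta):=T^{-1}\sum_i\Delta_i\1_{\{\Delta_i>\eta\}}$. Define
\[
h:=\min\Big\{\eta>0:\ \Pi(\eta)\le\frac1{24N}\Big\},\qquad \bar h:=h\,(1+|\log h|).
\]
Thus $h$ is a quantile of the durations, weighted by their lengths. The estimator is set to $0$ unless
\begin{equation}\label{design}
h\le1\qquad\text{and}\qquad T\ge24N+8 .
\end{equation}
Under (\ref{design}), $h\le\bar h\le1$.

\smallskip\noindent{\em Interpolation.} For $\eta>0$, split each block $[jN\eta,(j+1)N\eta)\subset[0,T]$, with $j$ an integer, into $N$ half-open cells of length $\eta$, numbered $0,\dots,2p$. Let $G_\eta$ be the union of the blocks in which every cell contains an observation time. On such a block, let $X^\eta$ be the polynomial of degree at most $p$ which agrees with $X$ at the first observation time of each of the cells $0,2,\dots,2p$. Let $Y_x^\eta$ denote the second differences of $X^\eta$.

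\smallskip\noindent{\em Averaging.} For $x\in[0,1]$ and $|u|\le T/4$, put
\[
\eta=\eta(x,u):=\begin{cases}h&\text{if }|u+jx|\le\sqrt h\ \text{ for some }j\in\{-2,\dots,2\},\\ \bar h&\text{otherwise,}\end{cases}
\]
and let $A_{x,u}$ be the set of $z$ such that the six points $z+ix$ and $z+u+ix$, $i=0,1,2$, lie in $G_\eta$. Its Lebesgue measure $|A_{x,u}|$ is at least $T/4$ (Lemma~\ref{geom}). The estimator is
\begin{equation}\label{est}
\widehat J_n(g):=\int_0^1\int_{-T/4}^{T/4}\frac{k(u)}{|A_{x,u}|}\int_{A_{x,u}}Y_x^\eta(z+u)\,Y_x^\eta(z)\,dz\,du\,dx .
\end{equation}
It is a quadratic form in the observations, is linear in $g$, and is unchanged when an affine trend is added to $X$. It uses neither $\delta_n$ nor the law of $L$. The index $H$ enters only through the requirement $p>2H$ below.

\begin{Theo}\label{clt}
Let $f$ satisfy Assumption F($H$), let $p>2H$, and let $g$ be admissible.
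\begin{enumerate}
\item There is a constant $C$, depending only on $f,g,H,p$, such that for all deterministic times satisfying (\ref{design}),
\[
\E\big(\widehat J_n(g)-\I(g)\big)^2\le C\,\big(T^{-1}+h^{4H+2}\big).
\]
\item If Assumption U holds and
\begin{equation}\label{new}
(n\delta_n)\,\delta_n^{4H+2}\longrightarrow0,
\end{equation}
then
\begin{equation}\label{CLT}
\sqrt{T_n}\,\big(\widehat J_n(g)-\I(g)\big)\toc\mathcal N\Big(0,\ 4\pi\int_\R g^2(\xi)f^2(\xi)\,d\xi\Big).
\end{equation}
\end{enumerate}
\end{Theo}

\begin{rem}
For $g=g_a$ and real $\psi$, the limit is that of [BB], so discarding the long gaps costs nothing asymptotically. The exponent $4H+2$ exceeds $2e$ for all $s$ and $H$. Table~\ref{tab} compares the resulting rates.
\end{rem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
&[BB], $1<s\le2$&[BB], $s=3$&[BB], $s=\infty$&Theorem \ref{clt}, any $s>1$\\ \hline
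$H=1/10$&not covered&not covered&$11/42$&$6/17$\\
$H=1/2$&not covered&$3/13$&$3/10$&$2/5$\\
$H=2$&not covered&$1/4$&$1/3$&$5/11$\\ \hline
\end{tabular}
\caption{\it Supremum of the exponents $r$ such that the CLT holds with rate $n^{-r}$ for some mesh $\delta_n$. The last column is $(2H+1)/(4H+3)$.}\label{tab}
\end{table}

\begin{rem}
The estimator had to be changed. Take a regular grid, with $f$ and $\widehat\psi$ smooth and compactly supported. For small $\delta_n$ and up to edge effects, step interpolation multiplies the integrand of $\I(g_a)$ by $\sin^2(\xi\delta_n/2)/(\xi\delta_n/2)^2$. The bias of $J_n(a)$ is then of order $\delta_n^2$, which exceeds $\delta_n^{2H+1}$ when $H>1/2$.
\end{rem}

By linearity, (\ref{CLT}) holds jointly for finitely many scales. The delta method gives the following.

\begin{cor}[parametric case]
Let $X$ be a fBm with unknown $H\in(0,1)$, and take $p=2$. Assume U, W and $\delta_n=O(n^{-1/3})$. The estimators of $H$ and of the scale factor obtained by regressing $\log|\widehat J_n(g_a)|$ on $\log a$, over two or more fixed scales, are asymptotically Gaussian with rate $\sqrt{T_n}$.
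\end{cor}

\subsection{A nonparametric estimator of the spectral density}
Fix $\xi>0$ and $\beta>1/2$. Suppose that $f(\xi+y)=P(y)+O(|y|^\beta)$ near $y=0$, where $P$ is a polynomial of degree less than $\beta$. Let $K$ be a real Lipschitz function with compact support, with $\int K=1$ and $\int y^jK(y)\,dy=0$ for the integers $1\le j<\beta$. Define
\[
\widehat f_n(\xi):=\widehat J_n(g^{(\lambda_n)}),\qquad g^{(\lambda)}(\zeta):=\tfrac\lambda2\,K\big(\lambda(|\zeta|-\xi)\big).
\]

\begin{Prop}\label{point}
Assume F($H$), U and $p>4H+1$. Let $\lambda_n^2/(n\delta_n)\to0$ and $\lambda_n^{2\beta+1}/(n\delta_n)\to\infty$. If
\begin{equation}\label{newp}
\lambda_n^{-1}(n\delta_n)\,\delta_n^{4H+2}\longrightarrow0,
\end{equation}
then
\[
\sqrt{T_n/\lambda_n}\,\big(\widehat f_n(\xi)-f(\xi)\big)\toc\mathcal N\Big(0,\ 2\pi f^2(\xi)\int_\R K^2\Big).
\]
\end{Prop}

For $\beta=2$, which is the case treated in [BB], the rate in terms of $n$ can approach $n^{-(4H+2)/(10H+7)}$. This exponent always exceeds $2/7$, whereas that of [BB] is at most $4/15$. It is the exponent obtained by Srivastava and Sengupta (2010) for stationary processes on a regular grid.

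\subsection{Necessity of the sampling conditions}
Let $\underline\Delta_n:=\min_{i<n}\Delta_i$. We treat two problems together:
\begin{itemize}
\item $\Lambda(f)=\I(g)$, where $g$ is admissible and $\int g>0$, with $\lambda_n=1$;
\item $\Lambda(f)=f(\xi)$, with $0<\lambda_n=o(n\delta_n)$.
\end{itemize}
An estimator is any measurable function of the data. It may depend on $H$, $\delta_n$ and the law of $L$.

\begin{Theo}\label{converse}
Assume U. Suppose that estimators $\widehat\Lambda_n$ satisfy
\begin{equation}\label{anyclt}
\sqrt{T_n/\lambda_n}\,\big(\widehat\Lambda_n-\Lambda(f)\big)\toc\mathcal N(0,\sigma_f^2),\qquad\text{for some }\sigma_f\ge0,
\end{equation}
whenever $X$ is stationary with a positive $C^\infty$ spectral density satisfying F($H$). Then
\[
\lambda_n^{-1}\,T_n\,\underline\Delta_n^{4H+2}\longrightarrow0\quad\text{in probability}.
\]
If the $L_i$ are bounded below by a positive constant, then ordinary convergence in distribution in (\ref{anyclt}) already implies $\lambda_n^{-1}n\delta_n^{4H+3}\to0$.
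\end{Theo}

No uniformity in $f$ is assumed in (\ref{anyclt}). The densities used in the proof also satisfy the original assumption of [BB].

\begin{cor}\label{iff}
Let the $L_i$ be uniformly integrable and bounded below by a positive constant, and assume W. An estimator of $\I(g_a)$ satisfying a centered CLT with rate $\sqrt{T_n}$ for every $f$ in F($H$) exists if and only if (\ref{new}) holds. In the setting of Proposition~\ref{point}, condition (\ref{newp}) is likewise necessary and sufficient.
\end{cor}

\subsection{Renewal schemes with short durations}
When $\underline\Delta_n$ is much smaller than $\delta_n$, Theorem~\ref{converse} leaves room to go beyond (\ref{new}). For the following schemes, its necessary condition is again the exact one. Let $\alpha\ge1$.

\medskip\noindent{\bf Assumption R($\alpha$).} {\em The $L_i$ are independent, with a common known density $\pi_L$, mean $1$ and finite variance. The renewal density $\nu=\sum_{j\ge1}\pi_L^{*j}$ satisfies $\nu(x)\asymp1\wedge x^{\alpha-1}$ on $(0,\infty)$, and $\int_0^\infty|\nu-1|<\infty$.}

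\medskip
This holds for gamma durations with integer shape $\alpha$, for which
\[
\nu(x)=\alpha e^{-\alpha x}\sum_{j\ge1}\frac{(\alpha x)^{j\alpha-1}}{(j\alpha-1)!}=\sum_{z^\alpha=1}z\,e^{\alpha x(z-1)} .
\]
For $\alpha\ge2$, the function $1-1/\nu$ is not integrable, so the condition of Brillinger and Masry fails. We keep their weighting of pairs, but apply it to squared increments and remove the shortest lags. Let $\psi$ be real, and set
\[
\gamma_a(u)=\int\psi_a(t+u)\psi_a(t)\,dt,\qquad I_n=[1,(n-n^{3/4})\delta_n],\qquad \eta_n=\delta_nn^{-1/\alpha},
\]
\begin{equation}\label{est2}
\widetilde J_n(a):=-\frac{\delta_n^2}{|I_n|}\sum_{\substack{t_i,t_j\in I_n\\ t_j-t_i>\eta_n}}\frac{\gamma_a(t_j-t_i)\,\big(X(t_j)-X(t_i)\big)^2}{\nu(t_i/\delta_n)\,\nu\big((t_j-t_i)/\delta_n\big)} .
\end{equation}

\begin{Theo}\label{renewal}
Let $0<H<1$, and assume R($\alpha$) with $\alpha\ne4H+2$. Let $\psi$ be real and satisfy W and $\int|t|^3|\psi|<\infty$. If
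\begin{equation}\label{newr}
(n\delta_n)\,\big(\delta_nn^{-1/\alpha}\big)^{4H+2}\longrightarrow0,
\end{equation}
then $\sqrt{T_n}\,(\widetilde J_n(a)-\I(g_a))\toc\mathcal N(0,4\pi\int g_a^2f^2)$ for every $f$ satisfying F($H$). If (\ref{newr}) fails, no estimator has this property.
\end{Theo}

For $\alpha<4H+2$, condition (\ref{newr}) holds however slowly $\delta_n$ tends to $0$. Since F($H$) implies F($H'$) for $H'<H$, no mesh condition is needed for any $H>0$ when $\alpha\le2$. For $\alpha=4H+2$, the proof gives the sufficient condition $\delta_n^{4H+3}\log n\to0$.

\section{Examples}\label{examples}
The exact mesh condition for the wavelet variance is now known for the four schemes simulated in [BB].
\begin{itemize}
\item For regular sampling, and for independent durations with $\PP(L_i>x)=x^{-4}$, $x\ge1$, it is (\ref{new}), by Corollary~\ref{iff}.
\item For $\PP(L_i>x)=x^{-2}$, $x\ge1$, it is also (\ref{new}). This scheme violates (\ref{old}) for every $H$.
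\item For exponential durations, and wavelets as in Theorem~\ref{renewal}, nothing is needed beyond $\delta_n\to0$ and $n\delta_n\to\infty$.
\end{itemize}
Heartbeat durations are dependent, and are bounded above and below, so Corollary~\ref{iff} applies to the model used for them in [BB]. It still applies if runs of beats are lost, provided that the lengths of the runs are uniformly integrable and independent of $X$. By Proposition~\ref{adm}, the CLT covers the band energies themselves.

\section*{Conclusion}
Under Assumption U, irregular and heavy-tailed durations allow the same CLT as a regular grid, under the same condition $T_n\delta_n^{4H+2}\to0$. The obstruction comes from the shortest duration: $T_n\underline\Delta_n^{4H+2}\to0$ is always necessary. It is also sufficient for durations bounded below and for the schemes of Theorem~\ref{renewal}. For other schemes a gap may remain between the two conditions. We have not treated non-Gaussian signals, times depending on the signal, or the numerical behavior of the estimators.

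\section*{Appendix}
The letter $C$ denotes constants which depend neither on $n$ nor on the times.

\subsection*{Proof of Proposition \ref{adm} and preliminary lemmas}
\begin{proof}[Proof of Proposition \ref{adm}]
Let $\mathcal B$ be the space of functions $q\in L^2\cap L^\infty$ such that $\|q(\cdot+s)-q\|_2^2\le C|s|$ for some $C$. It is stable under products, conjugation, reflection, and multiplication by bounded Lipschitz functions. It contains the indicators of bounded intervals, which settles the case of a band.

Put $\Psi(t)=\int_t^\infty(y-t)\psi_a(y)\,dy=\int_{-\infty}^t(t-y)\psi_a(y)\,dy$; the two expressions agree because of the vanishing moments. Use the first for $t\ge0$ and the second for $t\le0$. This gives $|\Psi(t)|\le C/(1+|t|)$ and $\|\Psi\|_1\le\frac12\int y^2|\psi_a|$. Hence $\phi:=\Psi-\psi_a$ is integrable and $\int(1+|t|)|\phi|^2<\infty$. Since $|e^{ist}-1|^2\le2|st|$, Plancherel's identity shows that $\widehat\phi\in\mathcal B$. From $\Psi''=\psi_a$ we get
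\[
\frac{|\widehat\psi_a(\xi)|^2}{m(\xi)}=|\widehat\phi(\xi)|^2\,\frac{\xi^4}{(1+\xi^2)^2\,m(\xi)} .
\]
The last factor is bounded and Lipschitz, because $m(\xi)/\xi^4$ is smooth and positive, $m\to6$ at infinity, and $m'$ is bounded. Thus $g_a/m\in\mathcal B\cap L^1$.

For admissible $g$, we have $k\in L^2\cap L^\infty$ because $q\in L^1\cap L^2$. Moreover $4\pi\int(1-\cos su)k^2(u)\,du\le C|s|$. Average this over $s\in[0,2/U]$; the average of $1-\cos su$ is at least $1/2$ when $|u|>U$.
\end{proof}

In the next three lemmas the times are deterministic.

\begin{lem}\label{geom}
Under (\ref{design}), for $x\in[0,1]$, $|u|\le T/4$ and $\eta=\eta(x,u)$, one has $A_{x,u}\subset[0,T]$ and
\[
T-|A_{x,u}|\le|u|+2+6N\big(T\,\Pi(\eta)+1\big)\le3T/4 .
\]
\end{lem}
\begin{proof}
An empty cell lies in a gap longer than $\eta$, so there are at most $T\Pi(\eta)/\eta$ empty cells. Each of them spoils one block, and the blocks cover $[0,T]$ up to a length $N\eta$. Hence $|[0,T]\setminus G_\eta|\le N(T\Pi(\eta)+1)$. The $z\in[0,T]$ for which one of the six points leaves $[0,T]$ have measure at most $|u|+2$. This proves the first inequality. The middle term is at most $T/4+2+T/4+6N\le3T/4$.
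\end{proof}

Let $r=-v/2$. For compactly supported real measures $\mu,\mu'$ with total mass zero,
\begin{equation}\label{cov}
\E\Big[\int X\,d\mu\int X\,d\mu'\Big]=\iint r(y-y')\,\mu(dy)\,\mu'(dy').
\end{equation}
Take a smooth even $\chi$ with $\1_{[-1,1]}\le\chi\le\1_{[-2,2]}$. Put $f_0(\xi)=f(\xi)\chi(\xi/\omega)$ and, for $j\ge1$, $f_j(\xi)=f(\xi)\big[\chi(2^{-j}\xi/\omega)-\chi(2^{1-j}\xi/\omega)\big]$. Then $r=r_0+r_\infty-r_\infty(0)$, where
\[
r_0(u)=\int(\cos u\xi-1)f_0(\xi)\,d\xi,\qquad r_j(u)=\int e^{iu\xi}f_j(\xi)\,d\xi,\qquad r_\infty=\sum_{j\ge1}r_j ,
\]
and the series converges uniformly. For a continuous function $\rho$, define the local approximation error
\[
\Er_\eta\rho(u):=\inf_{\deg P\le p}\ \sup_{|y-u|\le2N\eta}|\rho(y)-P(y)| .
\]
It is subadditive in $\rho$. The next lemma is a dyadic estimate of the kind used for Besov spaces.

\begin{lem}\label{approx}
Assume F($H$), $p>2H$ and $0\le\tau<\frac12\wedge(p-2H)$. For $0<\eta\le1$,
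\[
\|\Er_\eta r_0\|_2\le C\eta^{p+1},\qquad\int_\R|u|^\tau\,\Er_\eta r_\infty(u)\,du\le C\eta^{2H+1+\tau}.
\]
\end{lem}
\begin{proof}
Let $\ell=2N\eta$. Choosing for $P$ the Taylor polynomial at $u$, and then $P=0$, gives
\begin{equation}\label{two}
\Er_\eta\rho(u)\le\ell^p\int_{u-\ell}^{u+\ell}|\rho^{(p+1)}|,\qquad
\Er_\eta\rho(u)\le\int_{u-\ell}^{u+\ell}\Big(\frac{|\rho|}{2\ell}+|\rho'|\Big).
\end{equation}
Since $p\ge2$ and $f_0$ has compact support,
\[
\|r_0^{(p+1)}\|_2^2=2\pi\int\xi^{2p+2}f_0^2\le C\,\sup(\xi^4f_0)\int\xi^2f_0<\infty .
\]
The first claim follows from the first bound in (\ref{two}) and Young's inequality.

For $j\ge1$, the function $f_j$ is Lipschitz and is supported where $|\xi|\asymp2^j$. It satisfies $|f_j|+2^j|f_j'|\le C2^{-j(2H+1)}$. Hence, for $0\le l\le p+1$,
\[
\int(1+4^ju^2)\,|r_j^{(l)}(u)|^2du=2\pi\int\Big(|\xi^lf_j|^2+4^j|(\xi^lf_j)'|^2\Big)\le C2^{j(2l-4H-1)} .
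\]
For $0\le\tau'<1/2$ we have $\int|u|^{2\tau'}(1+4^ju^2)^{-1}du=C2^{-j(2\tau'+1)}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{dyadic}
\int|u|^{\tau'}|r_j^{(l)}(u)|\,du\le C2^{j(l-2H-1-\tau')},\qquad\tau'\in\{0,\tau\}.
\end{equation}
For $\phi\ge0$, one has $\int|u|^\tau\int_{u-\ell}^{u+\ell}\phi(y)\,dy\,du\le2\ell\int(|y|^\tau+\ell^\tau)\phi(y)\,dy$. Use the first bound of (\ref{two}) when $2^j\eta\le1$, and the second one otherwise. With (\ref{dyadic}), this yields
\[
\int|u|^\tau\,\Er_\eta r_j(u)\,du\le\begin{cases}C\eta^{p+1}2^{j(p-2H-\tau)}&\text{if }2^j\eta\le1,\\ C\eta^{1+\tau}2^{-2Hj}&\text{if }2^j\eta>1.\end{cases}
\]
Both geometric sums are $O(\eta^{2H+1+\tau})$.
\end{proof}

For $t\in G_\eta$, write $X^\eta(t)=\int X\,d\mu_t$. The interpolation nodes are at least $\eta$ apart, so each Lagrange coefficient is at most $N^p$ in absolute value. Thus $\mu_t$ has total variation at most $(p+1)N^p$, is supported in $[t-N\eta,t+N\eta]$, and satisfies $\int P\,d\mu_t=P(t)$ when $\deg P\le p$. The Dirac mass $\mu_t^0$ at $t$ has the same three properties. Subtracting a polynomial from $\rho$, we find for $\mu\in\{\mu_t,\mu_t^0\}$ and $\mu'\in\{\mu_s,\mu_s^0\}$ that
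\begin{equation}\label{rule}
\Big|\iint\rho(y-y')\,\mu(dy)\,\mu'(dy')-\rho(t-s)\Big|\le C\,\Er_\eta\rho(t-s).
\end{equation}

\begin{lem}\label{interp}
Assume F($H$) and $p>2H$. Let $\varepsilon^\eta=X^\eta-X$ on $G_\eta$, and $\varepsilon^\eta=0$ elsewhere. For $0<\eta\le1$ and real $\varphi\in L^2(\R)$,
\[
\E\Big(\int\varphi\,\varepsilon^\eta\Big)^2\le C\eta\,\|\varphi\|_2^2 .
\]
\end{lem}
\begin{proof}
The left side equals $\int|\Theta|^2f$, where $\Theta(\xi)=\int_{G_\eta}\varphi(t)\int e^{iy\xi}(\mu_t-\mu_t^0)(dy)\,dt$. By (\ref{rule}) and Lemma~\ref{approx},
\[
\int|\Theta|^2(f-f_0)\le C\iint|\varphi(t)\varphi(s)|\,\Er_\eta r_\infty(t-s)\,dt\,ds\le C\eta^{2H+1}\|\varphi\|_2^2 .
\]
For $\phi\in C^2$, Taylor's formula gives $\int\phi\,d(\mu_t-\mu_t^0)=\int\mathcal P(t,y)\phi''(y)\,dy$, with a kernel satisfying $|\mathcal P(t,y)|\le C\eta\1_{\{|t-y|\le N\eta\}}$. Hence $\Theta(\xi)=-\xi^2\int e^{iy\xi}\varphi_1(y)\,dy$, where $\varphi_1(y)=\int_{G_\eta}\varphi(t)\mathcal P(t,y)\,dt$ and $\|\varphi_1\|_2\le C\eta^2\|\varphi\|_2$. Since $\xi^4f_0$ is bounded, $\int|\Theta|^2f_0\le C\eta^4\|\varphi\|_2^2$.
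\end{proof}

\subsection*{Quadratic forms of the continuous-time process}
We recall standard facts on the second Wiener chaos (Janson, 1997, Chapter~6). For a Hilbert--Schmidt operator $F$ on $\mathcal H$, put $F^s=(F+F^*)/2$ and $Q(F)=\sum_j\sigma_j(W(e_j)^2-1)$, where $(\sigma_j,e_j)$ are the eigenvalues and orthonormal eigenvectors of $F^s$. The map $Q$ is linear and $\E Q(F)^2=2\|F^s\|_{HS}^2\le2\|F\|_{HS}^2$. If $\E Q(F_n)^2\to\sigma^2$ and $\|F_n\|_{op}\to0$, then $Q(F_n)$ converges in distribution to $\mathcal N(0,\sigma^2)$, by Lyapunov's theorem.

Let $V_1,V_2$ be processes with locally bounded variances such that $\int\varphi V_i=W(B_i\varphi)$ for compactly supported $\varphi$, where $B_i:L^2(\R)\to\mathcal H$ is bounded. Let $M\in L^2(\R^2)$ have compact support, and view it also as an integral operator. The centered version of $\iint M(z',z)V_1(z')V_2(z)\,dz'dz$ is $Q(B_1MB_2^*)$. This is immediate for product kernels and follows in general by density. In particular,
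\begin{equation}\label{HS}
\var\iint M(z',z)V_1(z')V_2(z)\,dz'dz\le2\,\|B_1\|_{op}^2\,\|B_2\|_{op}^2\,\|M\|_2^2 .
\end{equation}

The operator of $Y_x$ is $B_x\varphi(\xi)=b_x(\xi)\int e^{iz\xi}\varphi(z)\,dz$, where $b_x(\xi)=(1-e^{ix\xi})^2f^{1/2}(\xi)$. For $x\in[0,1]$ we have $|b_x|^2\le16(1\wedge\xi^4)f$, which is bounded and integrable. Thus $\|B_x\|_{op}\le C$. Define
\[
M^0(z+u,z):=\frac{k(u)}T\,\1_{[0,T]}(z),\qquad F_T:=\int_0^1B_xM^0B_x^*\,dx,\qquad Z_T(g):=Q(F_T).
\]
The kernel of $F_T$ is
\begin{equation}\label{kernel}
D_T(\zeta-\zeta')\,q(\zeta)\,R(\zeta,\zeta'),\qquad D_T(s)=\frac1T\int_0^Te^{isz}dz,\qquad R(\zeta,\zeta')=\int_0^1b_x(\zeta)\overline{b_x(\zeta')}\,dx .
\end{equation}
The next lemma is a version of the classical CLT for Toeplitz quadratic forms.

\begin{lem}\label{ideal}
Assume F($H$) and let $T\to\infty$. The following limits hold in distribution.
\begin{enumerate}
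\item For admissible $g$, $\sqrt T\,Z_T(g)\to\mathcal N(0,4\pi\int g^2f^2)$. Moreover $\sup_TT\,\E Z_T(g)^2<\infty$.
\item For real $\psi$ satisfying W, $\sqrt T\,\big(T^{-1}\int_0^Td_X^2(a,z)\,dz-\I(g_a)\big)\to\mathcal N(0,4\pi\int g_a^2f^2)$.
\item If $f$ is continuous at $\xi>0$, $\lambda\to\infty$ and $\lambda/T\to0$, then $\sqrt{T/\lambda}\,Z_T(g^{(\lambda)})\to\mathcal N(0,2\pi f^2(\xi)\int K^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Convolution by $D_T$ has norm $2\pi/T$ on $L^2$. Hence $\|F_T\|_{op}\le C\|q\|_\infty/T$. The kernel of $F_T^s$ is (\ref{kernel}) with $q(\zeta)$ replaced by $(q(\zeta)+q(\zeta'))/2$. Therefore
\begin{equation}\label{fejer}
T\,\E Q(F_T)^2=2\int_\R\frac{\sin^2(y/2)}{(y/2)^2}\,\Phi\Big(\frac yT\Big)dy,\qquad
\Phi(s):=\int_\R\Big|\frac{q(\zeta)+q(\zeta+s)}2\,R(\zeta,\zeta+s)\Big|^2d\zeta .
\end{equation}
The weight $\sin^2(y/2)/(y/2)^2$ has integral $2\pi$. Since $R(\zeta,\zeta)=m(\zeta)f(\zeta)$, we have $\Phi(0)=\int g^2f^2$.

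1. The functions $b_x(\zeta)$ and $q(\zeta)b_x(\zeta)$ are bounded and square integrable on $[0,1]\times\R$. By continuity of translations in $L^2$, $\Phi$ is bounded and continuous. So (\ref{fejer}) is bounded and tends to $4\pi\Phi(0)$, while $\sqrt T\|F_T\|_{op}\to0$.

2. We have $d_X(a,z)=W(e^{iz\cdot}b)$ with $b=\overline{\widehat\psi_a}f^{1/2}$. By Proposition~\ref{adm}, $|b|^2=g_af\le Cmf$ is bounded and integrable. The centered statistic is $Q(F)$, where $F$ has the kernel (\ref{kernel}) with $q=1$ and $b_x=b$. The argument of part 1 applies unchanged.

3. For large $\lambda$, the function $q=g^{(\lambda)}/m$ is supported within $C/\lambda$ of $\pm\xi$, and
\begin{equation}\label{qlambda}
\|q\|_1\le C,\qquad\|q\|_\infty\le C\lambda,\qquad\|q\|_2^2\le C\lambda,\qquad\|q'\|_2^2\le C\lambda^3 .
\end{equation}
As $R$ is bounded, $\Phi\le C\lambda$ and
\[
\big|\Phi(s)^{1/2}-\Phi(0)^{1/2}\big|\le C|s|\lambda^{3/2}+C\lambda^{1/2}\sup_{\zeta\in\operatorname{supp}q}|R(\zeta,\zeta+s)-R(\zeta,\zeta)| .
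\]
For $s=y/T$ with $y$ fixed, this is $o(\lambda^{1/2})$, by the continuity of $f$ at $\pm\xi$. Also $\Phi(0)/\lambda\to\frac12f^2(\xi)\int K^2$. Dominated convergence in (\ref{fejer}) gives the limit variance. Finally $\sqrt{T/\lambda}\,\|F_T\|_{op}\le C\sqrt{\lambda/T}\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{clt}}
The main step compares the estimator with $Z_T(g)$ for arbitrary times.

\begin{Prop}\label{compare}
Assume F($H$) and $p>2H$. For deterministic times satisfying (\ref{design}) and admissible $g$,
\[
\widehat J_n(g)-\I(g)=Z_T(g)+\mathfrak b+\mathfrak r,
\]
where $\mathfrak b$ is deterministic, $\mathfrak r$ is centered, and
\begin{align}
|\mathfrak b|&\le C\big(\|k\|_\infty h^{2H+1}+\|k\|_2\,\bar h^{p+1}\big)+\|c\,\1_{\{|u|>T/4\}}\|_2\,\|k\,\1_{\{|u|>T/4\}}\|_2,\label{bias}\\
T\,\E\mathfrak r^2&\le C\Big(\|k\|_\infty^2\sqrt h+\|k\|_2^2\Big(\bar h+\Pi(\bar h)+\frac1T\Big)+\int k^2(u)\Big(1\wedge\frac{|u|}T\Big)du\Big).\label{rem}
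\end{align}
The constant $C$ depends only on $f$, $H$ and $p$.
\end{Prop}
\begin{proof}
{\bf (1) The bias.} Let $\mathfrak b=\E\widehat J_n(g)-\I(g)$. For $z\in A_{x,u}$, both $Y_x^\eta(z)$ and $Y_x^\eta(z+u)$ are integrals of $X$ against measures of mass zero. Expand their covariance by (\ref{cov}), and apply (\ref{rule}) to each of the nine terms. This gives
\[
\big|\E\,Y_x^\eta(z+u)Y_x^\eta(z)-\E\,Y_x(z+u)Y_x(z)\big|\le C\sum_{j=-2}^2\big(\Er_\eta r_0+\Er_\eta r_\infty\big)(u+jx).
\]
Neither the right side nor the second expectation depends on $z$. Averaging over $A_{x,u}$ and using (\ref{parseval}), we obtain
\[
|\mathfrak b|\le C\sum_{j=-2}^2\int_0^1\!\!\int_{-T/4}^{T/4}|k(u)|\,\big(\Er_{\eta(x,u)}r_0+\Er_{\eta(x,u)}r_\infty\big)(u+jx)\,du\,dx+\int_{|u|>T/4}|kc| .
\]
The last term is bounded by the Cauchy--Schwarz inequality. Since $\Er_hr_0\le\Er_{\bar h}r_0$, Lemma~\ref{approx} bounds the contribution of $r_0$ by $C\|k\|_2\bar h^{p+1}$. The contribution of $r_\infty$ from the first case in the definition of $\eta(x,u)$ is at most $C\|k\|_\infty h^{2H+1}$. In the second case $|u+jx|>\sqrt h$ for every $j$. Lemma~\ref{approx}, with a fixed $\tau>0$, bounds this last contribution by
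\[
C\|k\|_\infty\,h^{-\tau/2}\,\bar h^{2H+1+\tau}\le C\|k\|_\infty h^{2H+1}.
\]
This proves (\ref{bias}).

\smallskip\noindent{\bf (2) Removing the interpolation.} Put
\[
M_x(z+u,z):=k(u)\,\1_{\{|u|\le T/4\}}\,\frac{\1_{A_{x,u}}(z)}{|A_{x,u}|}.
\]
By Lemma~\ref{geom}, $\|M_x\|_2^2\le4\|k\|_2^2/T$. Split $M_x$ into two kernels according to the two cases in the definition of $\eta(x,u)$. On the support of each of them, $\eta$ is constant and $Y_x^\eta=Y_x+V_x^\eta$, where $V_x^\eta$ is the second difference of $\varepsilon^\eta$. By Lemma~\ref{interp}, the operator of $V_x^\eta$ has norm at most $C\bar h^{1/2}$. Apply (\ref{HS}) to the three products which contain $V_x^\eta$, and then Minkowski's inequality in $x$. This gives
\[
\var\big(\widehat J_n(g)-J^*\big)\le\frac{C\bar h\|k\|_2^2}T,\qquad\text{where}\quad J^*:=\int_0^1\!\!\iint M_x(z',z)Y_x(z')Y_x(z)\,dz'dz\,dx .
\]

\smallskip\noindent{\bf (3) Restoring the discarded times.} We have $J^*-\E J^*-Z_T(g)=\int_0^1Q\big(B_x(M_x-M^0)B_x^*\big)dx$. Its variance is at most $C\sup_x\|M_x-M^0\|_2^2$. Since $A_{x,u}\subset[0,T]$,
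\[
T\,\|M_x-M^0\|_2^2=\int_{|u|\le T/4}k^2(u)\,\frac{T-|A_{x,u}|}{|A_{x,u}|}\,du+\int_{|u|>T/4}k^2(u)\,du .
\]
The first case in the definition of $\eta(x,u)$ concerns a set of $u$ of measure at most $10\sqrt h$. There the fraction is at most $3$, by Lemma~\ref{geom}. For the other $u$, the same lemma bounds it by $C\big(|u|/T+\Pi(\bar h)+1/T\big)$. Together with step (2), this proves (\ref{rem}).
\end{proof}

\begin{lem}\label{random}
Under Assumption U, $h/\delta_n$ is bounded in probability and $\Pi(\bar h)\to0$ in probability.
\end{lem}
\begin{proof}
For $\kappa>0$,
\[
\Pi(\kappa\delta_n)=\frac n{\sum_{i<n}L_i}\cdot\frac1n\sum_{i<n}L_i\1_{\{L_i>\kappa\}} .
\]
The first factor is bounded in probability. The mean of the second tends to $0$ as $\kappa\to\infty$, uniformly in $n$. Hence
\begin{equation}\label{ui}
\lim_{\kappa\to\infty}\ \limsup_n\ \PP\big(\Pi(\kappa\delta_n)>\epsilon\big)=0\qquad\text{for all }\epsilon>0 .
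\end{equation}
Taking $\epsilon=1/(24N)$ gives the first claim, and in particular $h\to0$ in probability. The durations not exceeding $h$ add up to at least $T_n/2$, so $h\ge T_n/(2n)$. Thus $\delta_n/h$ is bounded in probability, and $\bar h/\delta_n\to\infty$ in probability. Since $\Pi$ is non-increasing, (\ref{ui}) gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Since $p>2H$, we have $\bar h^{p+1}\le Ch^{2H+1}$. Proposition~\ref{adm} and (\ref{bias}) then give
\[
|\mathfrak b|\le Ch^{2H+1}+CT^{-1/2}\|c\,\1_{\{|u|>T/4\}}\|_2 .
\]
Moreover $T\,\E\mathfrak r^2\le C$ by (\ref{rem}), and $T\,\E Z_T(g)^2\le C$ by Lemma~\ref{ideal}. This proves part 1.

Consider now deterministic times for which
\begin{equation}\label{list}
1/T,\qquad h,\qquad \Pi(\bar h),\qquad Th^{4H+2}
\end{equation}
all tend to $0$. Then $\sqrt T\,\mathfrak b\to0$ because $c\in L^2$, and $T\,\E\mathfrak r^2\to0$ by (\ref{rem}) and dominated convergence. Lemma~\ref{ideal} gives the CLT.

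Under U and (\ref{new}), the quantities (\ref{list}) tend to $0$ in probability, by Lemma~\ref{random}. Every subsequence has a further subsequence along which they tend to $0$ almost surely. Since $L$ and $X$ are independent, the conditional characteristic functions converge almost surely along it. This proves (\ref{CLT}).
\end{proof}

\subsection*{Proof of Proposition \ref{point}}
\begin{proof}
Write $\lambda=\lambda_n$. By the same subsequence argument, we may take deterministic times for which $1/T$, $h$, $\Pi(\bar h)$, $Th^{4H+2}/\lambda$, $\lambda^2/T$ and $T/\lambda^{2\beta+1}$ tend to $0$. First,
\[
\I(g^{(\lambda)})=\int K(y)f(\xi+y/\lambda)\,dy=f(\xi)+O(\lambda^{-\beta})=f(\xi)+o\big(\sqrt{\lambda/T}\big).
\]
By (\ref{qlambda}), $g^{(\lambda)}$ is admissible, with $\|k\|_\infty\le C$, $\|k\|_2^2\le C\lambda$ and $\int u^2k^2\le C\lambda^3$. Hence $\int_{|u|>T/4}k^2\le C\lambda^3/T^2$ and $\int|u|k^2\le C\lambda^2$. Since $p>4H+1$, we also have $\bar h^{p+1}\le Ch^{4H+2}$. Proposition~\ref{compare} now gives
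\begin{align*}
\sqrt{T/\lambda}\,|\mathfrak b|&\le C\Big(\Big(\frac{Th^{4H+2}}\lambda\Big)^{1/2}+\frac{Th^{4H+2}}\lambda\cdot\frac\lambda{\sqrt T}+\frac\lambda{\sqrt T}\Big)\longrightarrow0,\\
(T/\lambda)\,\E\mathfrak r^2&\le C\Big(\sqrt h+\bar h+\Pi(\bar h)+\frac\lambda T\Big)\longrightarrow0 .
\end{align*}
Part 3 of Lemma~\ref{ideal} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{converse}}
We perturb the covariance at lags shorter than every duration, as Srivastava and Sengupta (2011) did for a fixed spacing. To obtain a density which does not depend on $n$, we superpose infinitely many perturbations with random coefficients. This is the usual device for individual lower bounds (Gy\"orfi {\em et al.}, 2002, Chapter~3).

\begin{proof}
Suppose that the conclusion fails.

\smallskip\noindent{\bf (1) Choice of a subsequence.} We claim that there are $c_1>0$, integers $n_j\uparrow\infty$, positive numbers $\ell_j\to0$, and events $\Omega_j$ determined by $L$, such that $\inf_j\PP(\Omega_j)>0$ and
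\begin{equation}\label{events}
\underline\Delta_{n_j}\ge\ell_j\quad\text{and}\quad T_{n_j}\ell_j^{4H+2}\ge c_1\lambda_{n_j}\qquad\text{on }\Omega_j .
\end{equation}
Indeed, along a subsequence, $\PP(T_n\underline\Delta_n^{4H+2}>c_0\lambda_n)>2c_0$ for some $c_0>0$. By U, there is $\kappa$ such that $\kappa^{-1}\le T_n/(n\delta_n)\le\kappa$ with probability at least $1-c_0$. Intersect the two events, and take $\ell_j^{4H+2}=c_0\lambda_{n_j}/(\kappa n_j\delta_{n_j})$ and $c_1=c_0/\kappa^2$.

For the last assertion of the theorem, let $L_i\ge L_{\min}>0$. Choose $n_j$ along which $n\delta_n^{4H+3}/\lambda_n$ is bounded away from $0$, and take $\ell_j=L_{\min}\delta_{n_j}$. Then (\ref{events}) holds with $\Omega_j$ equal to the whole space.

In both cases, the hypothesis implies that (\ref{anyclt}) holds in distribution along $(n_j)$ under $\PP(\cdot\,|\,\Omega_j)$. After a further extraction, $\ell_1\le1$ and $\ell_{j+1}\le\ell_j/2$.

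\smallskip\noindent{\bf (2) A family of densities.} Let $\rho$ be real, smooth, even and supported in $\{1/4\le|u|\le3/4\}$, with $\int\rho=1$. For $\theta=(\theta_j)_{j\ge1}$ with $\theta_j\in\{0,1\}$, put
\[
f_\theta(\zeta)=(1+\zeta^2)^{-H-1/2}+\epsilon\sum_{j\ge1}\theta_j\,\ell_j^{2H+1}\,\widehat\rho(\ell_j\zeta).
\]
The function $\widehat\rho$ is real, even and in the Schwartz class. Splitting the sum at $\ell_j(1+|\zeta|)=1$ gives, for every $l\ge0$,
\[
\sum_j\ell_j^{2H+1+l}\,|\widehat\rho^{\,(l)}(\ell_j\zeta)|\le C_l\,(1+|\zeta|)^{-2H-1-l}.
\]
For a small fixed $\epsilon>0$, every $f_\theta$ is therefore positive, integrable and $C^\infty$, and satisfies F($H$).

Let $\theta^{j,0}$ and $\theta^{j,1}$ be obtained from $\theta$ by setting $\theta_j$ to $0$ and to $1$. The two covariance functions differ by $2\pi\epsilon\,\ell_j^{2H}\rho(u/\ell_j)$, which vanishes for $u=0$ and for $|u|\ge\ell_j$. By (\ref{events}), given $\Omega_j$, the data at stage $n_j$ have the same law under both parameters. On the other hand,
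\[
\Lambda(f_{\theta^{j,1}})-\Lambda(f_{\theta^{j,0}})=\epsilon\,\ell_j^{2H+1}\,\Lambda\big(\widehat\rho(\ell_j\,\cdot)\big),
\]
and the last factor tends to $\int g>0$ in the first problem and to $1$ in the second. So there is $c_2>0$ such that, for all large $j$ and all $\theta$,
\begin{equation}\label{shift}
\sqrt{T_{n_j}/\lambda_{n_j}}\,\big(\Lambda(f_{\theta^{j,1}})-\Lambda(f_{\theta^{j,0}})\big)\ge c_2\qquad\text{on }\Omega_j .
\end{equation}

\smallskip\noindent{\bf (3) Averaging over $\theta$.} Let $S_j(\theta)=\sqrt{T_{n_j}/\lambda_{n_j}}\,(\widehat\Lambda_{n_j}-\Lambda(f_\theta))$, and define the bounded measurable functions
\[
U_j(\theta)=\E_\theta\big[\arctan S_j(\theta)\,\big|\,\Omega_j\big],\qquad V_j(\theta)=\E_\theta\big[\arctan(S_j(\theta)+c_2)\,\big|\,\Omega_j\big].
\]
The limit law of $S_j(\theta)$ is symmetric. Hence, for every $\theta$, $U_j(\theta)\to0$ and $V_j(\theta)$ tends to a limit $V(\theta)>0$. By (\ref{shift}) and the equality of the two laws, $U_j(\theta^{j,0})\ge V_j(\theta^{j,1})$ for large $j$. Integrate this against the law $d\theta$ of independent fair bits:
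\[
\int2(1-\theta_j)\,U_j(\theta)\,d\theta\ \ge\ \int2\theta_j\,V_j(\theta)\,d\theta .
\]
By dominated convergence, the left side tends to $0$ and the right side equals $\int2\theta_jV\,d\theta+o(1)$. The functions $2\theta_j-1$ are orthonormal, so $\int2\theta_jV\,d\theta\to\int V\,d\theta>0$. This is a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{renewal}}
\begin{proof}
Assumption R($\alpha$) implies U, and $T_n/(n\delta_n)\to1$ almost surely. Also $\PP(L_0\le x)\le\int_0^x\nu\le Cx^\alpha$. So $\PP(\underline\Delta_n\ge\eta_n)\ge(1-C/n)^n$ is bounded away from $0$ for large $n$, and Theorem~\ref{converse} shows that (\ref{newr}) is necessary.

Assume now (\ref{newr}). Drop the index $n$ and put $S=|I_n|\sim n\delta$, so that $S\eta^{4H+2}\to0$. By Chebyshev's inequality, $I\subset[0,T_n]$ with probability tending to $1$. We may therefore extend the sum (\ref{est2}) to the whole infinite renewal sequence. For $t<s$, put
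\[
\Gamma(t,s)=-S^{-1}\gamma_a(s-t)\big(X(s)-X(t)\big)^2\1_{\{t,s\in I\}},\qquad V=\iint_{t<s}\Gamma,\qquad V^\eta=\iint_{s-t>\eta}\Gamma .
\]
Let $w=|\gamma_a|\,v$. Since $X$ is Gaussian, $(\E\,\Gamma(t,s)^2)^{1/2}\le Cw(s-t)/S$. The function $(1+|t|)^3\psi_a(t)$ is bounded and integrable, hence so are $(1+|u|)^3\gamma_a(u)$ and $(1+|u|)w(u)$. Moreover $w(u)\le C|u|^{2H}$ for $|u|\le1$.

\smallskip\noindent{\bf (1) The continuous statistic.} We have $\E|V-V^\eta|\le\int_0^\eta w\le C\eta^{2H+1}=o(S^{-1/2})$. Since $\int\psi_a=0$,
\[
\frac1S\int_Id_X^2(a,z)\,dz=-\frac1{2S}\iiint\psi_a(y)\psi_a(y')\big(X(z+y)-X(z+y')\big)^2\1_{\{z\in I\}}\,dz\,dy\,dy' .
\]
The variable $V$ is given by the same formula with $\1_{\{z+y,\,z+y'\in I\}}$ in place of $\1_{\{z\in I\}}$. These indicators differ on a set of $z$ of measure at most $2(|y|+|y'|)$. The $L^1$ distance between the two variables is thus at most
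\[
\frac CS\iint|\psi_a(y)\psi_a(y')|\,(|y|+|y'|)\big(1+(y-y')^2\big)\,dy\,dy'\le\frac CS .
\]
By part 2 of Lemma~\ref{ideal}, $\sqrt S\,(V^\eta-\I(g_a))$ has the announced limit law. This variable is independent of $L$, and $T_n/S\to1$. It remains to prove that $S\,\E(\widetilde J_n(a)-V^\eta)^2\to0$.

\smallskip\noindent{\bf (2) The sampling error.} Write $\nu_\delta=\nu(\cdot/\delta)$. The joint intensity of the renewal points at $0<y_1<\dots<y_l$ is
\[
\varrho_l=\delta^{-l}\,\nu_\delta(y_1)\,\nu_\delta(y_2-y_1)\cdots\nu_\delta(y_l-y_{l-1}).
\]
The estimator is the sum of $\Gamma/\varrho_2$ over the pairs more than $\eta$ apart, so $\E(\widetilde J_n(a)\,|\,X)=V^\eta$. Expand its conditional variance over two pairs $(t,s)$ and $(t',s')$, according to the number of distinct points. We shall use three consequences of R($\alpha$): $\nu_\delta\le C$; $\nu_\delta(y)\le C\nu_\delta(y')$ for $y\le y'$; and $1/\nu_\delta\le C$ on $I$.

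{\em Four points.} After subtracting $(V^\eta)^2$, this term is $2\int_{t<t'}\Gamma(t,s)\Gamma(t',s')(\vartheta-1)$, taken over lags larger than $\eta$, where $\vartheta=\varrho_4/(\varrho_2(t,s)\varrho_2(t',s'))$. For the orders $t<s<t'<s'$, $t<t'<s'<s$ and $t<t'<s<s'$, the ratio $\vartheta$ equals respectively
\[
\frac{\nu_\delta(t'-s)}{\nu_\delta(t')},\qquad
\frac{\nu_\delta(t'-t)\,\nu_\delta(s-s')}{\nu_\delta(t')\,\nu_\delta(s-t)},\qquad
\frac{\nu_\delta(t'-t)\,\nu_\delta(s-t')\,\nu_\delta(s'-s)}{\nu_\delta(t')\,\nu_\delta(s-t)\,\nu_\delta(s'-t')} .
\]
Each is bounded. Consequently $|\vartheta-1|\le C\sum_y|\nu_\delta(y)-1|$, where $y$ runs over the arguments in the ratio. Indeed, this is a Lipschitz bound if all the terms are at most $1/2$, and it follows from boundedness otherwise.

We integrate each term against $w(u)w(u')/S^2$ in the variables $t$, $t'$, $u=s-t$ and $u'=s'-t'$. If $y$ is neither $u$ nor $u'$, integrate first in $t'$. Since $\int_0^\infty|\nu_\delta-1|\le C\delta$, the result is at most $C\delta\|w\|_1^2/S$. The arguments $u$ and $u'$ occur only in the last two orders, where $t'\in(t,t+u)$. They contribute at most
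\[
\frac CS\int_0^\infty\!\!\int_0^\infty u\,w(u)\,w(u')\big(|\nu_\delta(u)-1|+|\nu_\delta(u')-1|\big)\,du\,du'\le\frac{C\delta}S .
\]

{\em Three points.} Up to symmetry, either $s=t'$, or $t=t'$ and $s<s'$, or $s=s'$ and $t<t'$. The ratio $\varrho_3/(\varrho_2(t,s)\varrho_2(t',s'))$ equals respectively
\[
\frac\delta{\nu_\delta(t')},\qquad\frac{\delta\,\nu_\delta(s'-s)}{\nu_\delta(t)\,\nu_\delta(s'-t)},\qquad\frac{\delta\,\nu_\delta(t'-t)}{\nu_\delta(t')\,\nu_\delta(s-t)} .
\]
Each is at most $C\delta$, so the contribution is at most $C\delta\|w\|_1^2/S$.

{\em Two points.} The contribution is
\[
\iint_{s-t>\eta}\frac{\E\,\Gamma^2}{\varrho_2}\le\frac{C\delta^2}S\int_\eta^\infty\frac{w^2}{\nu_\delta}\le\frac CS\Big(\delta^2+\delta^{\alpha+1}\int_\eta^\delta u^{4H+1-\alpha}\,du\Big).
\]
The last term in the bracket is $O(\delta^{4H+3})$ if $\alpha<4H+2$, and $O(\delta^{4H+3}\log n)$ if $\alpha=4H+2$. If $\alpha>4H+2$, it is at most $C\delta^{\alpha+1}\eta^{4H+2-\alpha}=Cn\delta\,\eta^{4H+2}$, because $(\delta/\eta)^\alpha=n$. This tends to $0$ by (\ref{newr}).

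Adding the three contributions gives $S\,\E(\widetilde J_n(a)-V^\eta)^2\to0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BB} Bardet, J.-M. and Bertrand, P.R. (2010). A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. {\em Scand. J. Statist.} 37. Statement numbers refer to arXiv:0805.0074.
\bibitem{Br} Brillinger, D.R. (1972). The spectral analysis of stationary interval functions. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, 483--513.
\bibitem{GB} Geoga, C.J. and Beckman, P.G. (2025). Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492.
\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\em A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{IL} Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.
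\bibitem{J} Janson, S. (1997). {\em Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{KSH} Kartsioukas, R., Stoev, S. and Hsing, T. (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.
\bibitem{LM} Lii, K.-S. and Masry, E. (1994). Spectral estimation of continuous-time stationary processes from random sampling. {\em Stochastic Process. Appl.} 52, 39--64.
\bibitem{M} Masry, E. (1978). Alias-free sampling: an alternative conceptualization and its applications. {\em IEEE Trans. Inform. Theory} 24, 317--324.
\bibitem{MP} Mondal, D. and Percival, D.B. (2010). Wavelet variance analysis for gappy time series. {\em Ann. Inst. Statist. Math.} 62, 943--966.
\bibitem{P} Parzen, E. (1963). On spectral analysis with missing observations and amplitude modulation. {\em Sankhy\=a Ser. A} 25, 383--392.
\bibitem{SS1} Srivastava, R. and Sengupta, D. (2010). Consistent estimation of non-bandlimited spectral density from uniformly spaced samples. {\em IEEE Trans. Inform. Theory} 56; arXiv:0906.5045.
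\bibitem{SS2} Srivastava, R. and Sengupta, D. (2011). Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling. {\em IEEE Trans. Inform. Theory} 57; arXiv:1004.4686.
\end{thebibliography}

\end{document}
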